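\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\lk}{\mathsf{link}}
\newcommand{\mk}{\mathsf{mark}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\lmset}{<_{\mathrm{mset}}}

\begin{document}
\title{Preferred superset repairs of data-graphs:\\ a short proof of NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Preferred superset repairs of data-graphs}
\institute{}
\maketitle

\begin{abstract}
An inconsistent graph database can often be repaired in many ways, and a
preference criterion selects among them. Abriola, Cifuentes, Pardal and Pin
proved that, for a certain fixed set of positive Reg-GXPath node expressions
and a certain weight function, it is NP-complete to decide whether a
data-graph has a preferred superset repair of weight at most a given bound.
We give a simpler proof, which uses one constraint, two edge labels, unit
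weights and no data tests. A single short lemma yields both membership in NP
and a reduction from \textsc{Dominating Set} in which the data-graph is the
input graph itself. The same lemma proves their companion theorem on
multiset-based preferences.
\keywords{Data-graphs \and Repairs \and Preferences \and Dominating sets}
\end{abstract}

\section{Introduction}

A data-graph stores information both in labelled edges and in values attached
to its nodes. The language Reg-GXPath~\cite{LMV} can refer to both kinds of
information, so its expressions are natural integrity constraints for this
model. A database that violates its constraints may be replaced by a
\emph{repair}~\cite{ABC}, a consistent database obtained through a minimal
change. If the change may only add nodes and edges, one speaks of a
\emph{superset} repair.

For a fixed set of positive Reg-GXPath constraints, a superset repair can be
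found in polynomial time whenever one exists~\cite{ACMPP}. Abriola,
Cifuentes, Pardal and Pin~\cite{ACPP} showed that preferences change the
picture: there are a fixed set of positive node expressions and a weight
function for which it is NP-complete to decide whether a preferred superset
repair has weight at most $K$~\cite[Theorem~3]{ACPP}. They state a similar
result for preferences based on multisets~\cite[Theorem~4]{ACPP}. Their
reduction starts from \textsc{3-SAT} and uses three edge labels, four data
values, non-uniform weights, and two constraints with data tests and inverse
edges. For the upper bound they appeal to the proof of a normal-form theorem
from~\cite{ACMPP}. Later work~\cite{PCPMA} deals with preferred
\emph{subset} repairs, and we know of no other proof of the two theorems.

In this note we prove both of them with a single constraint: \emph{every node
is marked or links to a marked node}. Under this constraint no new edge is
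more useful than a mark on its source. A cheapest repair is therefore
described by a set of nodes. This set is the NP certificate, and on an
undirected graph it is just a dominating set. We use no result
from~\cite{ACMPP} or~\cite{ACPP}.

The ingredients have precedents. Recording a choice as an outgoing edge that
neighbouring nodes can inspect is already done in~\cite{ACPP}. Relating edge
addition to domination, by charging each new edge to an endpoint, is familiar
from diameter augmentation; see Li, McCormick and Simchi-Levi~\cite{LMS} and
Gao, Hare and Nastos~\cite{GHN}. Edge addition towards first-order properties
is studied in~\cite{FGT}. Our contribution is the choice of a positive node
expression for which the charging argument needs no gadgets and also gives
the upper bound.

Section~\ref{sec:def} recalls data-graphs, repairs and the two preference
criteria. Section~\ref{sec:pref} proves the two theorems and then, separately,
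discusses the upper bound when the constraints belong to the input.
Section~\ref{sec:conc} contains closing comments.

\section{Definitions}\label{sec:def}

We work in the setting of~\cite{ACPP}. Let $\Sigma_e$ be a finite set of edge
labels and $\Sigma_n$ a countable set of data values, both fixed, non-empty
and disjoint from each other. A \textbf{data-graph} $G$ consists of a finite
set of nodes $V_G$, a set of edges
$E_G\subseteq V_G\times\Sigma_e\times V_G$, and a map $D_G:V_G\to\Sigma_n$.
The \emph{source} of an edge $(u,A,v)$ is $u$.

The \emph{positive} node and path expressions of Reg-GXPath are
\begin{align*}
\varphi,\psi &:= c^{=} \mid c^{\neq} \mid \varphi\vee\psi \mid
  \varphi\wedge\psi \mid \langle\alpha\rangle \mid
  \langle\alpha=\beta\rangle \mid \langle\alpha\neq\beta\rangle\\
\alpha,\beta &:= \epsilon \mid \_ \mid {\downarrow_A} \mid {\downarrow_A^-}
  \mid \alpha\beta \mid \alpha\cup\beta \mid \alpha\cap\beta \mid \alpha^*
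  \mid \alpha^{n,m} \mid [\varphi]
\end{align*}
with $c\in\Sigma_n$ and $A\in\Sigma_e$. A path expression denotes a binary
relation $\sem{\alpha}_G$ on $V_G$. In the order listed, these relations are
the identity, all edges, the $A$-edges, the reversed $A$-edges, composition,
union, intersection, reflexive transitive closure, the union of the powers
from $n$ to $m$, and the identity on $\sem{\varphi}_G$. A node expression
denotes a set $\sem{\varphi}_G\subseteq V_G$. The tests $c^=$ and $c^{\neq}$
compare the value of a node with $c$, and $\vee,\wedge$ are union and
intersection. A node satisfies $\langle\alpha\rangle$ if it has an
$\alpha$-successor. It satisfies $\langle\alpha=\beta\rangle$ (resp.\
$\langle\alpha\neq\beta\rangle$) if it has an $\alpha$-successor and a
$\beta$-successor with equal (resp.\ different) values.

\paragraph{Consistency}
The only constraints we need are node expressions.

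\begin{definition}[Consistency]
A data-graph $G$ is \textbf{consistent} with a finite set $R$ of node
expressions, written $G\models R$, if $\sem{\varphi}_G=V_G$ for every
$\varphi\in R$.
\end{definition}

\begin{example}\label{ex:R0}
For two distinct edge labels $\lk$ and $\mk$, let
\[
R_0=\bigl\{\,\langle\,{\downarrow_{\mk}}\;\cup\;
{\downarrow_{\lk}}{\downarrow_{\mk}}\,\rangle\,\bigr\}.
\]
Call a path \emph{good} if it is a $\mk$ edge, or a $\lk$ edge followed by a
$\mk$ edge; nodes may repeat. Then $G\models R_0$ exactly when a good path
starts at every node of $G$.
\end{example}

\paragraph{Repairs}
We write $G\subseteq G'$, and call $G'$ a \textbf{superset} of $G$, if
$V_G\subseteq V_{G'}$, $E_G\subseteq E_{G'}$ and $D_{G'}$ extends $D_G$. The
edges in $E_{G'}\setminus E_G$ are called \emph{new}. Note that $G'$ may also
have additional nodes.

\begin{definition}[Superset repairs]
A \textbf{$\supseteq$-repair} of $G$ with respect to $R$ is a
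$\subseteq$-minimal data-graph among the supersets of $G$ consistent with $R$.
\end{definition}

\paragraph{Preferences}
Repairs are compared by the labels and values they contain.

\begin{definition}[Weight-based preferences]
Given $w:\Sigma_e\cup\Sigma_n\to\N$, the weight of $G$ is
$w(G)=\sum_{(u,A,v)\in E_G}w(A)+\sum_{v\in V_G}w(D_G(v))$. A
$\supseteq$-repair is \textbf{$w$-preferred} if no $\supseteq$-repair has
smaller weight.
\end{definition}

\begin{definition}[Multiset-based preferences]
The multiset $G^{\M}$ assigns to each $x\in\Sigma_e\cup\Sigma_n$ the number
of edges or nodes of $G$ that carry $x$. Given a well-ordering $<$ of
$\Sigma_e\cup\Sigma_n$, put $M_1\lmset M_2$ if $M_1\neq M_2$ and every $x$
with $M_1(x)>M_2(x)$ has some $y>x$ with $M_1(y)<M_2(y)$. A
$\supseteq$-repair is \textbf{$\M$-preferred} if no $\supseteq$-repair has a
smaller multiset.
\end{definition}

The relation $\lmset$ is a strict total order on finite multisets~\cite{DM}.
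The function $w$ and the order $<$ are fixed and computable in polynomial
time. The two decision problems of~\cite{ACPP} ask the following about a
data-graph $G$, a set $R$ of positive node expressions and a number $K\in\N$.
\begin{itemize}
\item $\Pi_w$: does $G$ have a $w$-preferred $\supseteq$-repair of weight at
most $K$?
\item $\Pi_{\M}$: given also $A\in\Sigma_e$, does $G$ have an $\M$-preferred
$\supseteq$-repair with at most $K$ edges labelled $A$?
\end{itemize}

\begin{example}
Let $G$ be a path on three nodes, with $\lk$ edges in both directions. Adding
a $\mk$ loop at the middle node gives a $\supseteq$-repair with respect to
$R_0$, and so does adding one at each of the two ends. With unit weights they
weigh $8$ and $9$, and only the former is $w$-preferred.
\end{example}

\section{Preferred repairs}\label{sec:pref}

\subsection{Preferred Superset Repairs}\label{sec:main}

In this subsection $\Sigma_e$ contains $\lk$ and $\mk$, the set $\Sigma_n$ is
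arbitrary, and consistency refers to the set $R_0$ of Example~\ref{ex:R0}.
For $S\subseteq V_G$, let $G+S$ be the result of adding to $G$ the loop
$(v,\mk,v)$ for every $v\in S$.

\begin{lemma}\label{lem:loops}
Let $G'$ be a consistent superset of $G$, and let $S$ be the set of nodes of
$G$ that are the source of a new edge. Then $G+S$ is consistent, and $|S|$ is
at most the number of new edges.
\end{lemma}

\begin{proof}
Let $v\in V_G$ and take a good path from $v$ in $G'$. If it has no new edge,
it lies in $G+S$. Otherwise the source of its first new edge is a node of
$G$, and hence belongs to $S$. Following the path up to that edge and taking
the loop in its place gives a good path from $v$ in $G+S$. The bound on $|S|$
holds because each edge has one source. \qed
\end{proof}

A set of vertices \emph{dominates} an undirected graph $H$ if every vertex
belongs to it or has a neighbour in it. \textsc{Dominating Set} is the
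classical NP-complete problem of deciding, given $H$ and $k$, whether some set
of at most $k$ vertices dominates $H$~\cite[Problem GT2]{GJ}. The following
proves Theorem~3 of~\cite{ACPP}.

\begin{theorem}\label{thm:weight}
For the fixed set $R_0$ and the constant weight function $w=1$, the problem
$\Pi_w$ is NP-complete.
\end{theorem}

\begin{proof}
We claim that $(G,K)$ is a positive instance if and only if
\begin{equation}\label{eq:char}
G+S \text{ is consistent for some } S\subseteq V_G
\text{ with } w(G)+|S|\leq K.
\end{equation}

$\Longrightarrow$) A repair of weight at most $K$ has at most $K-w(G)$ new
edges, so Lemma~\ref{lem:loops} provides $S$.

$\Longleftarrow$) Take a consistent superset of $G$ of least weight. Its
weight is at most $w(G+S)\leq K$. It is a repair, since its proper subsets
weigh less, and it is $w$-preferred by its choice.

By~\eqref{eq:char} the problem is in NP, with $S$ as the certificate. For the
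hardness, let $(H,k)$ be an instance of \textsc{Dominating Set}. View $H$ as
a data-graph $G$, with each edge of $H$ giving a $\lk$ edge in both
directions and all nodes carrying the same value. Then $G+S$ is consistent
exactly when $S$ dominates $H$. By~\eqref{eq:char}, the instance $(G,w(G)+k)$
is positive if and only if $(H,k)$ is. \qed
\end{proof}

The same constraint gives Theorem~4 of~\cite{ACPP}.

\begin{theorem}\label{thm:multiset}
For the fixed set $R_0$ and any well-ordering $<$ whose least element is
$\mk$, the problem $\Pi_{\M}$ is NP-complete.
\end{theorem}

\begin{proof}
Let $S\subseteq V_G$ be a smallest set such that $G+S$ is consistent; one
exists because $G+V_G$ is consistent. By minimality none of the added loops
is already in $G$, so $M=(G+S)^{\M}$ is $G^{\M}$ with $|S|$ further copies of
$\mk$.

Let $G'$ be any consistent superset of $G$, with multiset $M'$. For every
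$x\neq\mk$ we have $M(x)\leq M'(x)$. If this is strict for some $x$, then
$M\lmset M'$ because $\mk<x$. Otherwise $G'$ adds only $\mk$ edges, and at
least $|S|$ of them by Lemma~\ref{lem:loops}, so $M=M'$ or $M\lmset M'$. Thus
$M$ is the least multiset of a consistent superset of $G$. Since proper
subsets have smaller multisets, $G+S$ is a repair. Hence it is
$\M$-preferred, and every $\M$-preferred repair has multiset $M$.

Therefore $(G,A,K)$ is positive if and only if $M(A)\leq K$. For $A\neq\mk$
this is decided by counting edges in $G$. For $A=\mk$ it says that $G+T$ is
consistent for some $T\subseteq V_G$ with $G^{\M}(\mk)+|T|\leq K$, and $T$ is
an NP certificate. When $G$ is obtained from a graph $H$ as in
Theorem~\ref{thm:weight}, this condition says that $H$ has a dominating set
of size at most $K$, which gives the hardness. \qed
\end{proof}

\begin{remark}
Starting from \textsc{3-SAT}, as in~\cite{ACPP}, only adds the textbook
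reduction to \textsc{Dominating Set}. Take a triangle
$\{x_i,\neg x_i,y_i\}$ for each of the $n$ variables, and for each clause a
vertex adjacent to its literals. The true literals of a satisfying assignment
dominate this graph. Conversely, a dominating set meets every triangle
because of the $y_i$. If it has at most $n$ vertices, it consists of exactly
one per triangle, so its literals are compatible and satisfy every clause.
\end{remark}

\subsection{Constraints as Part of the Input}

The proofs of both theorems are now complete. Beyond the statement of
Theorem~3, its proof in~\cite{ACPP} asserts that $\Pi_w$ lies in NP in
general. When $\Sigma_n$ is finite, as it is in the reduction given there,
this too has a direct proof. It rests on the usual preservation of positive
formulas under homomorphisms, and is close in spirit to the construction of
small repairs in~\cite{ACMPP}. We use the fact that a Reg-GXPath expression
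can be evaluated on a data-graph in time polynomial in the sizes of
both~\cite{LMV}.

\begin{proposition}\label{prop:general}
If $\Sigma_n$ is finite, then $\Pi_w$ is in NP for every $w$, even when the
set $R$ of positive node expressions is part of the input.
\end{proposition}

\begin{proof}
Every consistent superset of $G$ contains a repair, whose weight is no
larger. So an instance is positive if and only if some consistent superset
$G'$ has weight at most $K$. Given such a $G'$, choose one of its nodes for
each data value occurring in it. Let $h$ fix the nodes of $G$ and send every
other node to the chosen node with the same value. Let $G''$ have the nodes
$h(v)$ for $v\in V_{G'}$, with their values, and the edges $(h(u),A,h(v))$
for $(u,A,v)\in E_{G'}$. Then $G\subseteq G''$, $w(G'')\leq K$ and
$|V_{G''}|\leq|V_G|+|\Sigma_n|$.

By simultaneous induction on positive expressions, $h$ maps
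$\sem{\varphi}_{G'}$ into $\sem{\varphi}_{G''}$ and $\sem{\alpha}_{G'}$ into
$\sem{\alpha}_{G''}$. The atomic cases hold because $h$ preserves edges and
data values. The cases $\vee,\wedge,\cup,\cap$ and $[\varphi]$ are immediate
from the induction hypothesis. Each remaining construct asserts the existence
of finitely many nodes related by subexpressions, possibly with equal or
different values, and the images of these nodes are witnesses in $G''$. As
$h$ is onto, $G''\models R$. So $G''$ is a certificate that can be checked in
polynomial time. \qed
\end{proof}

\begin{remark}
Finiteness cannot be dropped from Proposition~\ref{prop:general}. Let
$\Sigma_n=\N\times\N$, written in unary, and give edge labels weight $1$. Put
$w(j,t)=2j+1$ if the $j$-th Turing machine halts on the empty input after
exactly $t$ steps, and $w(j,t)=2(j+t)$ otherwise. This $w$ is computable in
polynomial time. Let $G$ be one isolated node with value $(0,0)$, fix
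$A\in\Sigma_e$, and for $m\in\N$ let
\[
C_m=\{0,\dots,m\}^2,\qquad
\varphi_m=\Bigl\langle\,{\downarrow_A}
\bigl[\textstyle\bigwedge_{c\in C_m}c^{\neq}\bigr]\Bigr\rangle .
\]
A superset of $G$ consistent with $\{\varphi_m\}$ needs a node with value
outside $C_m$, an edge leaving that node, and an edge leaving the original
node. One node and two edges also suffice. Hence
$(G,\{\varphi_m\},w(G)+2+k)$ is positive if and only if some value outside
$C_m$ has weight at most $k$. Only finitely many values have weight at most
$2j+1$, so an algorithm for $\Pi_w$ would let us find, by trying
$m=0,1,\dots$, a set $C_m$ that contains them all. Machine $j$ then halts if
and only if it halts within $m$ steps. Thus, for this $w$ and with $R$ in the
input, $\Pi_w$ is undecidable. This does not affect the statement
of~\cite[Theorem~3]{ACPP}.
\end{remark}

\section{Conclusions}\label{sec:conc}

We derived both NP-completeness theorems of~\cite{ACPP} on preferred superset
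repairs from one observation: under the constraint $R_0$, a new edge can be
traded for a loop at its source. The proof also shows that the hardness does
not depend on data values, inverse edges or unequal weights. It is already
present when one minimizes the size of the repair under a single constraint
about paths of length at most two.

A natural next step is to determine which fixed sets of positive node
expressions make $\Pi_w$ tractable. It would also be of interest to know the
complexity of $\Pi_{\M}$ for arbitrary constraints, since our upper bound for
that problem is specific to $R_0$.

\end{document}
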